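# How Much Subspace Must Be Preserved? A Rank–Precision Threshold for Low-Bit Spectral LMO Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

SPARQ stores the momentum of a spectral linear-minimization-oracle (LMO) optimizer as low-rank factors plus a quantized residual. Its convergence bounds have a quantization floor and do not quantify the benefit of the factors. We determine this benefit in the worst case, for exact polar factors, exactly stored low-rank factors, and round-to-nearest residuals.

Let $\alpha$ be the constant momentum weight, $\eta$ the rank ratio, and $\delta$ the worst-case relative error of the quantizer. When the top singular subspace is preserved, the unconstrained method is governed by
$$\Theta=\frac{(1-\alpha)\delta}{2\alpha\sqrt\eta}.$$
If $\Theta<1$, the quantization floor disappears at every width. If $\Theta>1+O_\alpha(\eta)$, with $1/\eta$ and the group size powers of two, the method diverges on an explicit smooth convex function, with exact gradients and arbitrarily small steps. At SPARQ's default parameters, eight residual bits are necessary and sufficient for this subspace rule.

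A fresh Gaussian sketch with $\kappa$ columns has the same convergence guarantee. This follows from a sharp inequality: its mean squared residual on any matrix $B$ is at most $\|B\|_*^2/(4\kappa)$. In contrast, SPARQ's warm start needs a bit width that grows with the matrix size in the worst case. Our examples also attain both of SPARQ's error floors, including their constants, as $\eta\to0$.

## 1 Introduction

Muon and Scion update a weight matrix along the polar factor of an exponential moving average (EMA) of gradients (Jordan et al., 2024; Pethick et al., 2025). The EMA is as large as the weights, so there is good reason to store it in few bits. MuonGRASP, MuonQ, and SPARQ do this by extracting a low-rank component and quantizing the remainder (Wu et al., 2026; Su et al., 2026; Anonymous, 2027).

Existing theory does not explain how rank should be traded against precision. The SPARQ analysis assumes an absolute reconstruction error $q$ and obtains a floor proportional to $(1-\alpha)q/\alpha$ for any representation. Tang et al. (2025) analyze relative errors for Muon, but their bound also retains a precision-dependent term when gradients are exact. Neither result says whether a fixed low-bit format converges. This leaves the question:

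*How much rank makes a given residual precision safe?*

**Contributions.** We work with one matrix parameter, exact polar factors, and group-wise round-to-nearest storage. Low-rank factors are exact unless stated otherwise.

1. We prove that a Gaussian sketch with $\kappa$ columns leaves mean squared residual at most $\|B\|_*^2/(4\kappa)$. No rank-$\kappa$ approximation, including the truncated singular value decomposition (SVD), has a better worst-case constant.
2. For unconstrained dynamics with constant momentum, we remove the quantization floor when $\Theta<1$, using either the SVD or the sketch. For the SVD, an explicit convex example matches this threshold up to a factor $1+O_\alpha(\eta)$. The example uses the actual integer quantizer.
3. The same family of examples shows that the warm start needs $\frac12\log_2p+O_{\alpha,s}(1)$ bits in the worst case, at width $p$, group size $s$, and $\eta\le1/2$. It also shows that SPARQ's two floors are asymptotically exact, and that the schedule $\alpha_k=k^{-1/2}$ can fail at every fixed precision.

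## 2 Preliminaries

The parameter is a real matrix $X$ whose smaller dimension is $p$. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms. If $B=U\Sigma V^\top$ is an SVD containing only the positive singular values, set $\Phi(B)=UV^\top$, with $\Phi(0)=0$.

Given gradient estimates $g_k$ and $\alpha_1=1$, the optimizer computes
$$B_k=\alpha_kg_k+(1-\alpha_k)\widetilde B_{k-1},\qquad
X_{k+1}=\begin{cases}X_k-\gamma_k\rho\,\Phi(B_k),&\text{unconstrained},\\(1-\gamma_k)X_k-\gamma_k\rho\,\Phi(B_k),&\text{constrained}.\end{cases}\tag{1}$$
Dimension-dependent scalings are absorbed into $\rho>0$. *Constant momentum* means $\alpha_k=\alpha\in(0,1)$ for $k\ge2$. Throughout, $\beta=1-\alpha$.

To store $B_k$, the optimizer selects $P_k$ with $\kappa$ orthonormal columns and sets
$$R_k=B_k^\top P_k,\qquad \widetilde B_k=P_kR_k^\top+\mathrm{Quant}(B_k-P_kR_k^\top),\qquad e_k=\widetilde B_k-B_k.\tag{2}$$
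The rank ratio is $\eta=\kappa/p$. We compare four rules.

| Rule | Choice of $P_k$ |
|---|---|
| Plain | No factors ($\kappa=0$), as in low-bit Scion |
| Warm | $\mathrm{orth}(B_k\,\mathrm{orth}(R_{k-1}))$, as in SPARQ, with Gaussian $R_0$ |
| SVD | The top $\kappa$ left singular vectors of $B_k$ |
| Sketch | $\mathrm{orth}(B_k\Omega_k)$, with a fresh standard Gaussian $\Omega_k$ having $\kappa$ columns |

Rank-deficient bases are padded arbitrarily. The sketch and warm rules use the same number of products with $B_k$.

The quantizer acts on groups of $s\ge2$ consecutive entries of a row. For $b\ge2$ bits, let $\ell=2^{b-1}-1$. A group $x$ with $a=\|x\|_\infty>0$ is mapped to $(a/\ell)\,\mathrm{round}(\ell x/a)$. Zero groups stay zero, and scales are stored exactly.

**Lemma 2.1.** *For every matrix $Z$,*
$$\|\mathrm{Quant}(Z)-Z\|_F\le\delta\|Z\|_F,\qquad \delta:=\sqrt{\frac{s-1}{4\ell^2+s-1}}.\tag{3}$$

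### 2.1 Why Frobenius Accuracy Is Not Enough

For a gradient $G$ and buffer $B$, spectral–nuclear duality gives
$$\langle G,\Phi(B)\rangle\ge\|B\|_*-\|B-G\|_*.\tag{4}$$
The relevant error is therefore nuclear. A nearly low-rank buffer can have a full-rank rounding error, in which case a relative Frobenius error $\delta$ can become a relative nuclear error of order $\delta\sqrt p$. Preserving a suitable subspace reduces this factor to $\delta/(2\sqrt\eta)$. The EMA then multiplies it by $\beta/\alpha$. The next section constructs a state on which all of these losses occur together.

## 3 A State That Rounding Does Not Change

Let $s\ge2$ and $N\ge4$ be powers of two, and let $1\le r\le s$. We use two classical matrices.

First, define the skew conference matrices
$$C_1=(0),\qquad C_{2m}=\begin{pmatrix}C_m&C_m+I\\C_m-I&-C_m\end{pmatrix}.$$
Let $A$ and $C$ be the first $r$ rows of $I_s$ and $C_s$, respectively.

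Second, let $M$ be the $0$–$1$ matrix $M_{xy}=\langle x,y\rangle\bmod2$, indexed by the $N-1$ nonzero vectors of $\mathbb F_2^{\log_2N}$. Let $J$ be the all-ones matrix of the same size, and put $\bar m=N/(2(N-1))$. Define
$$T=\ell J\otimes A+M\otimes C,\qquad E=(M-\bar mJ)\otimes C,\qquad T_0=T-E=J\otimes(\ell A+\bar mC).\tag{5}$$
Every group of $T$ contains an entry $\ell$ at which $E$ vanishes. This entry fixes the quantization scale.

**Lemma 3.1.** *The matrices $T_0$ and $E$ have orthogonal row spaces and orthogonal column spaces. All $r$ nonzero singular values of $T_0$ equal a number $\tau_0$. All $(N-2)r$ nonzero singular values of $E$ equal $\tau_1=\frac12\sqrt{N(s-1)}$. They satisfy*
$$\tau_1\le\tau_0\le\sqrt N\,\tau_1/\delta.\tag{6}$$
*Put $F=\Phi(T_0)+\Phi(E)$. Whenever $0\le u<(1-1/N)c$,*
$$\mathrm{Quant}(cT-uE)=cT,\qquad\Phi(cT-uE)=F,\qquad\|cT-uE\|_{\rm op}=c\tau_0.\tag{7}$$

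Suppose the stored residual is $T$ and the gradient is $T-(t/\alpha)E$, where $\alpha<t<1-1/N$. The next buffer is $T-tE$, which rounds back to $T$. The update then has the wrong sign on all $(N-2)r$ singular directions of $E$, and keeps that sign indefinitely.

To occupy the preserved subspace, we add a decoy $D=I_j\otimes A$, where $j\ge0$. We embed $D$ in the upper-left block, and $T,T_0,E,F$ in the lower-right block, of a matrix of shape
$$(j+N-1)r\times(j+N-1)s,\qquad\text{with }\kappa=jr.\tag{8}$$
For $j=1$ the rank ratio is $\eta=1/N$. For $r=s$ the matrix is square. Appendix B.5 gives a convex objective that drives the optimizer into this state from its prescribed initialization.

## 4 Theoretical Analysis

We first bound the residual and deduce convergence. We then give matching divergence results and apply them to SPARQ's guarantees. All proofs are in Appendix B.

**Assumption 4.1.** *The objective satisfies $f\ge f^\star$ and $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_{\rm op}$. Conditionally on the past, $g_k$ is unbiased and $\mathbb E\|g_k-\nabla f(X_k)\|_F^2\le\sigma^2$.*

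### 4.1 Convergence Without a Quantization Floor

**Theorem 4.2 (Sharp sketch inequality).** *Let $B$ be a real matrix, let $\Omega$ be standard Gaussian with $\kappa\ge1$ columns, and let $\Pi$ be the orthogonal projector onto the range of $B\Omega$. Then*
$$\mathbb E\|(I-\Pi)B\|_F^2\le\frac{\|B\|_*^2}{4\kappa}.\tag{9}$$
*If $B$ has exactly $2\kappa$ nonzero singular values, all equal, then equality holds and no rank-$\kappa$ approximation has smaller error.*

For the truncated SVD, this bound is the sharp Stechkin inequality (Foucart & Rauhut, 2013, Theorem 2.5). Theorem 4.2 obtains the same constant without oversampling or power iterations.

Define
$$\Theta=\frac\beta\alpha\chi,\qquad\chi=\begin{cases}\delta/(2\sqrt\eta),&\text{SVD or sketch},\\\delta\sqrt p,&\text{plain or warm}.\end{cases}\tag{10}$$

**Theorem 4.3 (Convergence).** *Suppose Assumption 4.1 holds and $\Theta<1$. With constant momentum and constant stepsize $\gamma$, the unconstrained iterates satisfy*
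$$\begin{aligned}\frac1n\sum_{k=1}^n\mathbb E\|\nabla f(X_k)\|_*\le{}&\frac{1+\Theta}{1-\Theta}\left(\frac{f(X_1)-f^\star}{\gamma\rho n}+\frac{L\gamma\rho}2\right)\\&+\frac2{1-\Theta}\left[\frac{\beta L\gamma\rho}\alpha+\sqrt p\,\sigma\left(\sqrt{\frac\alpha{2-\alpha}}+\frac1{\alpha n}\right)\right].\end{aligned}\tag{11}$$

Quantization only multiplies the exact-storage bound by a constant. With exact gradients and $\gamma=n^{-1/2}$, the rate is $O(n^{-1/2})$ at a fixed bit width.

The factors may also be quantized. After forming the residual, rotate $P_k$ and $R_k$ by the same orthogonal matrix so that $R_k$ has orthogonal columns. Store every column of both factors with relative Euclidean error at most $\delta_f$. Then Theorem 4.3 holds with $\chi$ increased by $2\delta_f+\delta_f^2$.

### 4.2 Divergence Beyond the Threshold

Call a schedule *$(\alpha,c_0)$-admissible* if $\alpha_1=1$ and
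$$0<\alpha_k\le1,\qquad0<\gamma_k\le c_0\alpha_k,\qquad\alpha_k\le\alpha\ \text{ for }k>1/(2c_0).$$
For $c_0\le1/8$, this includes constant momentum $\alpha$ with any positive stepsizes bounded by $c_0\alpha$.

We say that the unconstrained method *diverges* if there are a convex function $f$, bounded below and with Lipschitz gradient, a matrix $G\ne0$, and a number $\omega>0$ with the following property. For every sufficiently small $c_0$ and every $(\alpha,c_0)$-admissible schedule, the run from $X_1=0$ with exact gradients almost surely satisfies
$$\nabla f(X_k)=G,\qquad f(X_{k+1})=f(X_k)+\omega\gamma_k\qquad\text{whenever }\sum_{i<k}\gamma_i\ge2.\tag{12}$$
The objective does not depend on the schedule or the horizon.

**Theorem 4.4 (Divergence).** *Take the shape and rank in Eq. 8, and set*
$$\Gamma_N=\frac{\beta\delta\sqrt N}\alpha\left(1-\frac1{\beta N}\right)\left(1-\frac2N\right).\tag{13}$$

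*(i) If $j=1$ and $\Gamma_N>2$, the SVD and warm rules diverge on the same objective.*

*(ii) If $\Gamma_N>1$, the warm rule diverges for every $j\ge1$, and the plain rule diverges for $j=0$.*

*When $\kappa=1$, these conclusions also hold with absmax-quantized factors of any bit width.*

For the SVD rule with $\eta=1/N$, the two theorems give
$$\Theta<1\ \Longrightarrow\ \text{convergence},\qquad\Theta>\frac1{(1-\eta/\beta)(1-2\eta)}\ \Longrightarrow\ \text{divergence},\tag{14}$$
provided $\eta<\beta$.

Call a bit width *safe* for a set of shapes if the left side of Eq. 11 tends to zero for every objective in Assumption 4.1, with exact gradients, constant momentum, and $\gamma=n^{-1/2}$.

**Corollary 4.5 (Critical bit width).** *Fix $\alpha$ and a power of two $s\ge2$.*

*(i) For the SVD rule, the least bit width safe for all shapes with rank ratio $\eta$ is*
$$\left\lceil\log_2\frac\beta\alpha+\frac12\log_2\frac{s-1}\eta-1+o(1)\right\rceil$$
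*as $1/\eta\to\infty$ through powers of two.*

*(ii) For the plain rule, and for the warm rule with any $1\le\kappa\le p/2$, the least bit width safe for all shapes of smaller dimension $p$ is*
$$\log_2\frac\beta\alpha+\frac12\log_2\big((s-1)p\big)+O(1)\qquad\text{as }p\to\infty.$$

Theorem 4.4 does not cover the sketch rule, whose randomness may improve the behavior of rounding. However, no subspace rule can have a better threshold on the basis of Eq. 3 alone.

**Proposition 4.6.** *Let $1\le\kappa\le p/2$ and $\beta\delta/(2\alpha\sqrt\eta)>1$. There is a convex function on $\mathbb R^{p\times p}$, bounded below and with Lipschitz gradient, with the following property. For any positive stepsizes with infinite sum, there are storage errors satisfying*
$$\|e_k\|_F\le\delta\min_{\operatorname{rank}Z\le\kappa}\|B_k-Z\|_F$$
*for which the unconstrained run from $X_1=0$, with exact gradients and constant momentum, has $f(X_k)\to\infty$.*

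### 4.3 Tightness of the SPARQ Guarantees

For one $p\times p$ matrix, exact gradients, and $\|e_k\|_F\le q$, Theorems 4.8 and 4.10 of Anonymous (2027) have the nonvanishing terms
$$2\sqrt p\,\frac{\beta q}\alpha\qquad\text{and}\qquad2\rho\sqrt p\,\frac{\beta q}\alpha.\tag{15}$$
The first bounds the average nuclear gradient norm of the unconstrained method. The second bounds the average Frank–Wolfe gap $\langle\nabla f(X),X\rangle+\rho\|\nabla f(X)\|_*$ of the constrained method.

**Corollary 4.7.** *Take $j=1$ and $r=s$ in Eq. 8, so that $\eta=1/N$, and use the SVD or warm rule. For (i) and (ii), use constant momentum with $\beta>\eta$, take $\gamma=n^{-1/2}$, and fix*
$$\psi<\frac{(\beta-\eta)\sqrt{1-2\eta}}{\beta(1-\eta)}.$$
*Each statement below holds with exact gradients on some convex objective satisfying Assumption 4.1. In (i) and (ii), the storage errors satisfy $\|e_k\|_F\le q$ for a fixed $q>0$.*

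*(i) If $\Gamma_N>2$, the unconstrained average gradient norm tends to at least $\psi$ times the first floor.*

*(ii) At every bit width, the constrained average gap tends to at least $\psi$ times the second floor.*

*(iii) At every bit width, the unconstrained method with $\alpha_k=k^{-1/2}$ and $\gamma=n^{-3/4}$ has an average gradient norm with a positive limit.*

Part (ii) shows that Theorem 4.3 has no floor-free constrained counterpart for the SVD rule. Part (iii) confirms, for this format and schedule, the assertion in the SPARQ paper that vanishing momentum calls for decreasing storage error.

## 5 Consequences at the Default Parameters

SPARQ uses $\alpha=0.1$, $\eta=1/16$, and $s=128$. Table 1 evaluates our formulas at these values. We ran no training experiments.

**Table 1.** Worst-case behavior of the unconstrained method with exact gradients and factors.

| Residual bits | $\delta$ | $\Theta$ (SVD, sketch) | $\Gamma_{16}$ | SVD | Sketch | Warm |
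|---|---|---|---|---|---|---|
| 4 | 0.627 | 11.29 | 18.38 | diverges | undetermined | diverges |
| 6 | 0.179 | 3.22 | 5.24 | diverges | undetermined | diverges |
| 7 | 0.0891 | 1.60 | 2.61 | diverges | undetermined | diverges |
| 8 | 0.0443 | 0.798 | 1.30 | **converges** | **converges** | diverges |

Every divergence in the table occurs on a $2048\times2048$ matrix with $\kappa=128$. It also occurs on a $16\times2048$ matrix with $\kappa=1$. The latter instance covers SPARQ with its random initialization, warm start, INT8 factors, and group-wise INT4 residual.

The convergence entries hold at every width. They remain valid with 12-bit factors quantized in groups of 128 within columns, which gives $\Theta<0.85$. Plain INT8 storage diverges on a $1920\times1920$ matrix. Finally, Corollary 4.7 attains more than $92\%$ of both floors for the INT4 residual.

## 6 Conclusion

For round-to-nearest residuals, preserving the top singular subspace replaces the width $p$ by $1/\eta$ in the worst-case precision requirement of the unconstrained spectral method. We identified the threshold with its asymptotically exact constant. A fresh Gaussian sketch attains the same convergence guarantee, while the warm start does not.

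These worst-case results do not contradict SPARQ's empirical performance. The warm-start lower bound uses an exactly invariant subspace, and we do not claim that it survives perturbations. Our examples also do not cover dithered rounding or approximate polar factors.

## A Related Work

**Low-bit LMO optimizers.** The representation in Eq. 2 comes from Wu et al. (2026) and was transferred to Scion by Anonymous (2027). Warm-started compression appears earlier in PowerSGD (Vogels et al., 2019). Gupta et al. (2025) and Su et al. (2026) give spectrum-dependent perturbation bounds. Tang et al. (2025) recover Muon's stochastic rate with a mantissa length that grows with the horizon. Theorem 4.3 instead concerns fixed precision and constant momentum, and makes no spectral assumption.

Our convergence proof uses SPARQ's exact-storage coupling and EMA estimates. Absorbing a relative compression error into a descent inequality is a standard idea; see Karimireddy et al. (2019) and, in non-Euclidean norms, Gruntkowska et al. (2025). Those methods use error feedback, whereas Eq. 2 keeps no error buffer.

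**Stalling and counterexamples.** Topollai & Choromanska (2026) study the stalling of quantized EMAs. Zhan et al. (2026) analyze the accumulation of rounding bias and address it by dithering. Our construction uses this known mechanism. Its new feature is a stalled state that nearly attains the quantizer bound, the residual bound, and the nuclear–Frobenius inequality simultaneously. Parshakova et al. (2026) and Smirnova & Kravatskiy (2026) give Muon counterexamples based on nonsmoothness and sign compression, respectively.

**Randomized low-rank approximation.** Halko et al. (2011) bound the mean squared sketch error by $1+k/(\kappa-k-1)$ times the optimal squared rank-$k$ error. Epperly & Webber (2026) obtain the sharp rank-dependent refinement. Combining these bounds with Stechkin's inequality gives a coefficient no smaller than $1/(\kappa-1)$ in Eq. 9, uniformly over the rank of $B$. The constant $1/(4\kappa)$ was suggested to us by the approximate expected-projection formula of Dereziński et al. (2020). Our proof is nonasymptotic and does not use that formula.

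## B Complete Theoretical Analysis

### B.1 Proof of Lemma 2.1

Scale a nonzero group $x$ so that $\|x\|_\infty=\ell$. One largest entry is stored exactly. Every other entry has error at most $\min\{1/2,|x_i|\}$. The total squared error $S$ therefore satisfies $S\le(s-1)/4$ and $\|x\|_2^2\ge\ell^2+S$. Hence $S/\|x\|_2^2\le S/(\ell^2+S)\le\delta^2$. Sum over the groups. ∎

### B.2 Proof of Lemma 3.1

By induction, $C_s$ is skew-symmetric, has off-diagonal entries $\pm1$, and satisfies $C_s^2=-(s-1)I$. Thus
$$AA^\top=I,\qquad CC^\top=(s-1)I,\qquad AC^\top+CA^\top=0.$$
Counting solutions of one or two independent linear equations over $\mathbb F_2$ gives $M\mathbf1=(N/2)\mathbf1$ and $M^2=(N/4)(I+J)$. The symmetric matrix $M-\bar mJ$ therefore annihilates $\mathbf1$, and its square is $(N/4)I$ on $\mathbf1^\perp$.

It follows that $T_0E^\top=0$ and $T_0^\top E=0$, and that the singular values have the stated form, with
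$$\tau_0^2=(N-1)^2\ell^2+N^2(s-1)/4.$$
This lies between $\tau_1^2$ and $N^2(\ell^2+(s-1)/4)=N\tau_1^2/\delta^2$, proving Eq. 6. The last two claims in Eq. 7 follow from $cT-uE=cT_0+(c-u)E$.

For the first claim, take $c=1$ by homogeneity. Each group of $T-uE$ contains an entry $\ell$. Its other entries have the form $\pm\big((1-u)M_{xy}+u\bar m\big)$. They have magnitude at most $1\le\ell$, so the grid spacing is one. They differ from the integers $\pm M_{xy}$ by at most $u\bar m<1/2$, so they round to those integers. ∎

### B.3 Proof of Theorem 4.2

If $\operatorname{rank}B\le\kappa$, the residual is zero almost surely. Otherwise, Gaussian invariance reduces the problem to $B=\Sigma=\operatorname{diag}(\sigma_1,\ldots,\sigma_d)$, with positive decreasing entries and $d>\kappa$.

We may assume $d\ge\kappa+2$. Indeed, append a singular value $\varepsilon$ and an independent Gaussian row, and let $\varepsilon\downarrow0$. The projector converges almost surely because $\Sigma\Omega$ has full column rank. Bounded convergence then applies.

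**Reduction to pairs.** Put $\Psi=I-\Pi$. Since $\operatorname{tr}\Pi=\kappa$,
$$\kappa\|\Psi\Sigma\|_F^2-\operatorname{tr}(\Sigma\Psi)\operatorname{tr}(\Sigma\Pi)=\sum_{i<j}(\sigma_i-\sigma_j)Z_{ij},\tag{16}$$
where
$$Z_{ij}=\sigma_i\Psi_{ii}\Pi_{jj}-\sigma_j\Psi_{jj}\Pi_{ii}.$$
The two traces sum to $\|B\|_*$, so their product is at most $\|B\|_*^2/4$. It suffices to prove $\mathbb EZ_{ij}\le0$. Relabel the pair as $(1,2)$, with $\sigma_1\ge\sigma_2$.

**A two-dimensional bound.** Let $\omega_i^\top$ be the rows of $\Omega$. The matrix $H=\sum_{i\ge3}\sigma_i^2\omega_i\omega_i^\top$ is almost surely invertible. Define
$$W=(\omega_i^\top H^{-1}\omega_j)_{i,j\le2}\succeq0,\qquad\Sigma_0=\operatorname{diag}(\sigma_1,\sigma_2).$$
By the Woodbury identity, the leading $2\times2$ block of $\Psi$ is $(I+\Sigma_0W\Sigma_0)^{-1}$. With $\Delta=\det(I+\Sigma_0W\Sigma_0)$, this gives
$$\Psi_{11}=\frac{1+\sigma_2^2W_{22}}\Delta,\qquad\Psi_{22}=\frac{1+\sigma_1^2W_{11}}\Delta,\qquad\Psi_{11}\Psi_{22}\ge\frac1\Delta.$$
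Consequently,
$$Z_{12}=\sigma_1\Psi_{11}-\sigma_2\Psi_{22}-(\sigma_1-\sigma_2)\Psi_{11}\Psi_{22}\le\sigma_1\sigma_2\,\frac{\sigma_2W_{22}-\sigma_1W_{11}}\Delta.\tag{17}$$
The right side is bounded, because $\Delta\ge\sigma_i^2W_{ii}$.

**Averaging over rotations.** The law of $W$ is invariant under orthogonal conjugation. Conditionally on its eigenvalues $\mu,\nu\ge0$, we may write
$$W_{11}=\mu\cos^2\theta+\nu\sin^2\theta,\qquad W_{22}=\mu\sin^2\theta+\nu\cos^2\theta,$$
with $\theta$ uniform. Then $\Delta=U\cos^2\theta+V\sin^2\theta$, where
$$U=(1+\sigma_1^2\mu)(1+\sigma_2^2\nu),\qquad V=(1+\sigma_1^2\nu)(1+\sigma_2^2\mu).$$
The elementary integrals
$$\mathbb E_\theta\frac{\cos^2\theta}\Delta=\frac1{\sqrt U(\sqrt U+\sqrt V)},\qquad\mathbb E_\theta\frac{\sin^2\theta}\Delta=\frac1{\sqrt V(\sqrt U+\sqrt V)}$$
yield
$$\mathbb E_\theta\frac{\sigma_2W_{22}-\sigma_1W_{11}}\Delta=\frac{\mu(\sigma_2\sqrt U-\sigma_1\sqrt V)+\nu(\sigma_2\sqrt V-\sigma_1\sqrt U)}{\sqrt{UV}(\sqrt U+\sqrt V)}.\tag{18}$$
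For $x\ge0$, the ratio $(1+\sigma_1^2x)/(1+\sigma_2^2x)$ lies in $[1,\sigma_1^2/\sigma_2^2]$. Hence both $U/V$ and $V/U$ are at most $\sigma_1^2/\sigma_2^2$. Both terms in the numerator of Eq. 18 are therefore nonpositive, which proves Eq. 9.

If $B$ has exactly $2\kappa$ nonzero singular values, all equal to $a$, the Eckart–Young theorem shows that every rank-$\kappa$ approximation has squared error at least $\kappa a^2=\|B\|_*^2/(4\kappa)$. ∎

### B.4 Proof of Theorem 4.3

**Storage error.** Lemma 2.1 gives $\|e_k\|_*\le\delta\sqrt p\,\|B_k-P_kR_k^\top\|_F$. For the sketch rule, apply Theorem 4.2 conditionally on $B_k$, followed by Jensen's inequality. The SVD residual is no larger than the sketch residual. For the other rules, the residual norm is at most $\|B_k\|_F\le\|B_k\|_*$. In every case,
$$\mathbb E\|e_k\|_*\le\chi\,\mathbb E\|B_k\|_*.\tag{19}$$
If the rotated factors have columns $p_i,r_i$ and are quantized, the additional nuclear error is at most
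$$\sum_i\|\widetilde p_i\widetilde r_i^\top-p_ir_i^\top\|_*\le(2\delta_f+\delta_f^2)\sum_i\|r_i\|_2.$$
Orthogonality gives $\sum_i\|r_i\|_2=\|P_kP_k^\top B_k\|_*\le\|B_k\|_*$. Thus Eq. 19 holds with the enlarged $\chi$.

**EMA error.** Let $G_k^\star$ be the exact EMA of the realized gradients. Write
$$B_k=\nabla f(X_k)+\xi_k+\epsilon_k,\qquad\xi_k=G_k^\star-\nabla f(X_k),\qquad\epsilon_k=\sum_{i<k}\beta^{k-i}e_i.$$
For a matrix sequence $Y$, put $[Y]=n^{-1}\sum_{k\le n}\mathbb E\|Y_k\|_*$. All these expectations are finite by induction. Summing the geometric series and using Eq. 19 gives
$$[\epsilon]\le\Theta[B].\tag{20}$$

The weights of $G_k^\star$ are $w_{k,1}=\beta^{k-1}$ and $w_{k,i}=\alpha\beta^{k-i}$ for $i\ge2$. They sum to one and satisfy
$$\sum_iw_{k,i}(k-i)\le\frac\beta\alpha,\qquad\sum_iw_{k,i}^2\le\beta^{2(k-1)}+\frac\alpha{2-\alpha}.$$
Smoothness gives $\|\nabla f(X_i)-\nabla f(X_k)\|_*\le L\gamma\rho(k-i)$. The gradient noises are martingale differences, so their Frobenius cross terms vanish in expectation. Using $\|\cdot\|_*\le\sqrt p\|\cdot\|_F$, we obtain
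$$[\xi]\le\frac{\beta L\gamma\rho}\alpha+\sqrt p\,\sigma\left(\sqrt{\frac\alpha{2-\alpha}}+\frac1{\alpha n}\right).\tag{21}$$

**Descent.** Smoothness and Eq. 4 give
$$f(X_{k+1})\le f(X_k)-\gamma\rho\big(\|B_k\|_*-\|\epsilon_k\|_*-\|\xi_k\|_*\big)+L\gamma^2\rho^2/2.$$
Telescoping and applying Eq. 20 yields
$$(1-\Theta)[B]\le\frac{f(X_1)-f^\star}{\gamma\rho n}+\frac{L\gamma\rho}2+[\xi].$$
Finally, $[\nabla f(X)]\le(1+\Theta)[B]+[\xi]$. Substituting Eq. 21 proves Eq. 11. ∎

### B.5 The Objective and Its Trajectory

It suffices to construct the objective for $\rho=4$. For another radius, use $(\rho/4)f(4X/\rho)$, which produces the same gradients and rescaled iterates.

Fix $\lambda>0$ and $\alpha<t<1-1/N$. Let $h$ be the convex function with $h(0)=0$ and $h'(x)=\min\{1,\max\{0,x\}\}$. Define the closed convex set
$$\mathcal K=\{-yD-zF:\ z\ge0,\ 0\le y-z\le1\}.$$
For constrained dynamics, add the condition $z\le4$.

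When $j\ge1$, put $\mu=2\|T\|_*/\kappa$ and define
$$\begin{aligned}f(X)={}&(\lambda+\mu)\langle D,X\rangle+\|T\|_*\,h\!\left(\frac{\langle T-\mu D,X\rangle}{\|T\|_*}\right)\\&+\frac t\alpha\|E\|_*\,h\!\left(-\frac{\langle E,X\rangle}{\|E\|_*}-2\right)+\frac12\operatorname{dist}_F(X,\mathcal K)^2.\end{aligned}\tag{22}$$
When $j=0$, set $D=0$ and replace the first two terms by $\langle T,X\rangle$. Every term is convex and has Lipschitz gradient.

Set
$$G=\lambda D+T_0-(t/\alpha-1)E,\qquad S_+=\lambda\kappa+r\tau_0,\qquad S_-=(t/\alpha-1)(N-2)r\tau_1.$$
Lemma 3.1 gives
$$\|G\|_*=S_++S_-,\qquad\langle G,D+F\rangle=S_+-S_-.\tag{23}$$

**Lemma B.1.** *Use the warm rule with $j\ge1$, the SVD rule with $j\ge1$ and $\lambda>\tau_0$, or the plain rule with $j=0$. Let $0<c_0\le1/8$ satisfy*
$$(1-1/N)\big(1-e^{-1/(8c_0)}\big)>t.\tag{24}$$
*Run either dynamics from $X_1=0$ with exact gradients and an $(\alpha,c_0)$-admissible schedule. Almost surely:*

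*(a) $X_k\in\mathcal K$ for all $k$, and $\Phi(B_k)=D+F$ for $k\ge2$;*

*(b) $\|e_k\|_F\le t\|E\|_F$ for all $k$;*

*(c) the gradient equals $G$ on the segment $[X_k,X_{k+1}]$ whenever $\sum_{i<k}\gamma_i\ge2$.*

*The constrained objective is bounded below. The unconstrained objective is bounded below if $S_-\ge S_+$.*

*Proof.* First suppose $j\ge1$. We have $\langle D,D\rangle=\kappa$, $\langle T,F\rangle=\|T\|_*$, and $\langle E,F\rangle=\|E\|_*$. At $X=-yD-zF\in\mathcal K$, it follows that
$$\nabla f(X)=\big(\lambda+\mu(1-a)\big)D+aT-\frac t\alpha wE,\qquad a=h'(2y-z),\quad w=h'(z-2).\tag{25}$$

**Scalar sequences.** Let $y_1=z_1=z_2=0$ and $y_2=4\gamma_1$. For $k\ge2$, update both sequences by $x\mapsto x+4\gamma_k$ in the unconstrained case and by $x\mapsto(1-\gamma_k)x+4\gamma_k$ in the constrained case.

Then $-y_kD-z_kF\in\mathcal K$, and $y_k>z_k$ for $k\ge2$. The sequence $z_k$ is nondecreasing, with increments at most $4\gamma_k\le1/2$. Let $a_k,w_k$ be the corresponding values in Eq. 25. Define $c_1=0$ and
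$$c_k=(1-\alpha_k)c_{k-1}+\alpha_ka_k\quad(k\ge2),\qquad d_k=\lambda+\mu(1-c_k),\qquad u_k=\frac{\alpha_k}\alpha tw_k.$$
For $k\ge2$, we have $a_k>0$, hence $0<c_k\le1$ and $d_k\ge\lambda$. We claim that
$$u_k\le t,\qquad u_k<(1-1/N)c_k\qquad(k\ge2).\tag{26}$$

This is immediate if $w_k=0$. Otherwise $z_k>2$, so $k>1/(2c_0)$. Admissibility gives $\alpha_k\le\alpha$, and thus $u_k\le t$.

Let $i_0$ be the first index with $z_{i_0}\ge1$. Then $z_{i_0}\le3/2$, and $a_i=1$ for $i_0\le i\le k$. Moreover,
$$\sum_{i=i_0}^k\alpha_i\ge\frac{z_k-z_{i_0}}{4c_0}\ge\frac1{8c_0}.$$
Therefore $1-c_k\le\prod_{i=i_0}^k(1-\alpha_i)\le e^{-1/(8c_0)}$. Equation 24 now proves Eq. 26.

**Matrix induction.** We show that
$$X_k=-y_kD-z_kF,\qquad B_k=d_kD+c_kT-u_kE,\qquad\widetilde B_k=d_kD+c_kT,\tag{27}$$
and that $P_k$ and $R_k$ span the column and row spaces of $D$, respectively.

At $k=1$, the buffer is $(\lambda+\mu)D$. Both rules select its column space; for the warm rule, this holds because $DR_0$ has rank $\kappa$ almost surely. The residual is zero and $\Phi(B_1)=D$, which gives the stated $X_2$.

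For $k\ge2$, Eq. 25 and the preceding stored state give the formula for $B_k$. Under the warm rule, $T$ and $E$ annihilate the range of $R_{k-1}$, so $P_k$ again spans the column space of $D$. Under the SVD rule, the same holds because
$$d_k\ge\lambda>\tau_0\ge\|c_kT-u_kE\|_{\rm op}.$$
In both cases $P_kR_k^\top=d_kD$, and the residual is $c_kT-u_kE$. By Eq. 26 and Lemma 3.1, it is stored as $c_kT$, and $\Phi(B_k)=D+F$. This gives the stated $X_{k+1}$ and completes the induction.

Statements (a) and (b) follow, since $e_k=u_kE$. If $\sum_{i<k}\gamma_i\ge2$, then in either dynamics
$$z_k\ge4\Big(1-\exp\Big(-\sum_{2\le i<k}\gamma_i\Big)\Big)\ge4(1-e^{-15/8})>3.$$
Equation 25 has $a=w=1$ wherever $z\ge3$, which proves (c).

For $j=0$, take $a_k=c_k=1$ and $z_k=y_k$ from the first step. As above, $u_k\le t<1-1/N$, and the same induction applies without a subspace step.

**Boundedness.** Let $f_0$ be $f$ without the distance term. It is Lipschitz, with some constant $K$. It is bounded below on $\mathcal K$ in the constrained case by compactness. In the unconstrained case, the part $z\le3$ is compact, and beyond it $f_0$ has slope $S_--S_+\ge0$ along $-(D+F)$. In both cases,
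$$f(X)\ge\inf_{\mathcal K}f_0-K\operatorname{dist}_F(X,\mathcal K)+\tfrac12\operatorname{dist}_F(X,\mathcal K)^2\ge\inf_{\mathcal K}f_0-K^2/2.\qquad∎$$

### B.6 Proof of Theorem 4.4

Either hypothesis implies $\alpha<1-1/N$. By Eq. 6,
$$\lim_{t\uparrow1-1/N}\frac{S_-}{r\tau_0}=\frac{\beta-1/N}\alpha(N-2)\frac{\tau_1}{\tau_0}\ge\Gamma_N.$$
For (i), choose $t$ so that $S_->2r\tau_0$, and take $\lambda$ slightly larger than $\tau_0$. Since $\kappa=r$, this gives $S_->S_+$. For (ii), choose $t$ so that $S_->r\tau_0$, and take $\lambda>0$ small enough that $S_->S_+$.

Lemma B.1 and Eq. 23 give Eq. 12 with $\omega=\rho(S_--S_+)$.

If $\kappa=1$, each factor has exactly one nonzero entry throughout the run. Absmax quantization stores such a vector exactly, so the trajectory is unchanged. ∎

### B.7 Proof of Corollary 4.5

Divergence implies that the bit width is unsafe. Indeed, $\gamma=n^{-1/2}$ is admissible for large $n$, and the gradient equals $G$ on all but $O(\sqrt n)$ steps.

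Put
$$K_b=\frac{\sqrt{s-1}}\delta=\sqrt{(2^b-2)^2+s-1}.$$
This is increasing in $b$, and $\log_2K_b=b+o(1)$ as $b\to\infty$.

For (i), Eq. 14 shows that $b$ is safe when $K_b>\frac\beta{2\alpha}\sqrt{(s-1)/\eta}$. It is unsafe below $(1-\eta/\beta)(1-2\eta)=1-o(1)$ times this value. Take logarithms.

For (ii), Theorem 4.3 gives safety when $K_b>\frac\beta\alpha\sqrt{(s-1)p}$. For the converse, take $r=1$ and $j=\kappa$, and let $N$ be the largest power of two at most $p-\kappa+1$. Then $N>p/4$. Pad the construction with zeros to shape $p\times ps$, which leaves the proof of Lemma B.1 unchanged. Theorem 4.4(ii) gives divergence below $1/2-o(1)$ times the safe threshold. ∎

### B.8 Proof of Proposition 4.6

Write $\Theta=\beta\delta/(2\alpha\sqrt\eta)>1$. Choose $\varepsilon>0$ so that $B=\operatorname{diag}(I_{2\kappa},\varepsilon I_{p-2\kappa})$ has trace less than $2\kappa\Theta$. With $h$ as in Appendix B.5, define
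$$f(X)=\langle B,X\rangle+2\kappa\Theta\,h(-\operatorname{tr}X/p)+\tfrac12\operatorname{dist}_F(X,\{-zI:z\ge0\})^2.$$
This function is convex with Lipschitz gradient. It is bounded below by the last argument in Lemma B.1. For $z\ge0$,
$$\nabla f(-zI)=B-\frac\beta\alpha\delta\sqrt\eta\,h'(z)I.$$

Let $z_k=\rho\sum_{i<k}\gamma_i$ and $e_k=\delta\sqrt\eta\,h'(z_{k+1})I$. Induction in Eq. 1 gives $B_k=B$ and $X_k=-z_kI$.

We have $\|e_k\|_F\le\delta\sqrt\kappa$, while every rank-$\kappa$ approximation of $B$ has Frobenius error at least $\sqrt\kappa$. Finally, $f(-zI)$ has slope $2\kappa\Theta-\operatorname{tr}B>0$ for $z\ge1$. ∎

### B.9 Proof of Corollary 4.7

Set $q=t\|E\|_F$, which bounds the storage errors by Lemma B.1. Since $\|E\|_*=\sqrt{(1-2\eta)p}\,\|E\|_F$,
$$\frac{2S_-}{2\sqrt p\,\beta q/\alpha}=\frac{t-\alpha}{\beta t}\sqrt{1-2\eta}.\tag{28}$$
This exceeds $\psi$ when $t$ is close enough to $1-\eta$. Gradients along all the runs below are uniformly bounded by Eq. 25.

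(i) Choose $t$ also so that $S_->2r\tau_0$. Then choose $\lambda>\tau_0$ with $S_+=S_-$. The objective is bounded below. On all but $O(\sqrt n)$ steps, the gradient norm is $\|G\|_*=2S_-$. Apply Eq. 28.

(ii) Take any $\lambda>\tau_0$ and use the constrained objective. By Lemma B.1(a), the distance from $X_k$ to $-\rho(D+F)$ is $O((1-\gamma)^{k-2})$. Its average over $k\le n$ tends to zero. By Eq. 23, the average gap tends to
$$-\rho(S_+-S_-)+\rho(S_++S_-)=2\rho S_-.$$
Apply Eq. 28.

(iii) For the given bit width, choose an auxiliary $\alpha$ small enough that $\Gamma_N>2$, and use Theorem 4.4(i). Take $c_0\le\alpha^2/2$ sufficiently small. Then $k>1/(2c_0)$ implies $k^{-1/2}\le\alpha$. For large $n$, we also have $n^{-3/4}\le c_0k^{-1/2}$ for every $k\le n$.

The schedule is therefore admissible throughout the run. The gradient equals $G$ on all but $O(n^{3/4})$ steps, so its average norm tends to $\|G\|_*>0$. ∎
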